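\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\NW}{\mathcal{W}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{On the Existence of Sums of Wishart Matrices with Fractional Degrees of Freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sums of Wishart matrices describe multiuser multiple-input multiple-output (MIMO) channels, and fitting them by moments produces degrees of freedom that are not integers. For one Wishart matrix, Gindikin's theorem says which real degrees of freedom are possible.

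We ask the same question for a sum, defined through the product of the Laplace transforms of its terms. For real and complex matrices we give necessary and sufficient conditions in two cases: any number of terms with totally ordered covariance matrices, and two terms with arbitrary positive definite covariance matrices. A sum can exist although none of its terms does. When the covariances are distinct positive multiples of the $m\times m$ identity, the sum exists exactly when every partial sum of the degrees of freedom, counted from the strongest term, is an integer or exceeds $m-1$.

For more general positive semidefinite covariances we give sufficient conditions. In the complex case it is enough that one term has at least $2m^4$ degrees of freedom and a positive definite covariance that dominates all the others.

As applications, we show that the Gauss quadrature fits of every order to a positively weighted sum of uncorrelated Wishart matrices are true random matrices, provided that its strongest term has at least $m-1$ degrees of freedom. We also find the exact order of total positivity of every finite convolution of gamma densities.
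\end{abstract}

\begin{IEEEkeywords}
Sum of Wishart matrices, Gindikin set, moment matching, noncentral Wishart distribution, total positivity.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Wishart matrices and fractional degrees of freedom}

\IEEEPARstart{W}{ishart} matrices are shared by multivariate statistics, harmonic analysis and wireless communication. In the last field they determine the ergodic capacity of a Rayleigh MIMO link \cite{Telatar}, and their degrees of freedom count antennas. The Laplace transform of the Wishart law makes sense for any real number $p>0$ of degrees of freedom, but it need not belong to a random matrix. Gindikin \cite{Gindikin,FK} proved that, for nonsingular covariance in dimension $m$, it does so exactly when $p$ lies in
\begin{equation}
\G_m=\{1,2,3,\dots\}\cup(m-1,\infty).
\end{equation}
Shanbhag \cite{Shanbhag} and Peddada and Richards \cite{PR} gave other proofs.

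The theorem has been extended in several directions. The noncentral case was settled by Graczyk, Ma\l ecki and Mayerhofer \cite{GMM} and by Letac and Massam \cite{LM}, and on symmetric cones by Mayerhofer \cite{Mayerhofer}. Gindikin's own theory also covers products of powers of nested principal minors, which Graczyk and Ishi \cite{GI} interpret as virtual sums of quadratic maps. In the language used below, these are sums whose covariances are nested orthogonal projections. This is the closest earlier result known to us.

\subsection{Extension to sums of Wishart matrices}

Multiuser channels lead to the weighted sum $\overline W=\sum_i(a_i/p_i)W_i$ of independent uncorrelated Wishart matrices, where $W_i$ has $p_i$ degrees of freedom. Kumar, Pivaro, Fraidenraich and Dias \cite{KPFD} computed its marginal eigenvalue density. Following Tan and Gupta \cite{TG}, they also matched two moments of $\overline W$ with a single Wishart matrix. This gives $(\sum a_i)^2/\sum(a_i^2/p_i)$ degrees of freedom, which they round to an integer. The error of approximations of this type has since been bounded by Stein's method \cite{Stein}. Nguyen \emph{et al.} \cite{Nguyen} match more moments by fitting a sum of several Wishart matrices, and Kumar \cite{Kumar} found the density of a sum of two Wishart matrices with arbitrary covariances.

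Rounding destroys the match, so it is natural to ask when it is needed. \emph{For which real degrees of freedom does a sum of Wishart matrices exist?} It clearly suffices that each term exists. For uncorrelated complex terms, this is the sufficient condition recorded by F\"orster, Kieburg and K\"osters \cite[(2.25)--(2.26)]{FKK}. We know of no earlier characterization, even for the sums of \cite{KPFD}.

\subsection{On the contribution of this paper}

Section \ref{sec:sol} answers the question for totally ordered covariances (Proposition 1), which include both the sums of \cite{KPFD} and nested projections. It also answers it for any two positive definite covariances (Proposition 2). For three or more unordered covariances we obtain only sufficient conditions (Proposition 3), but these do not depend on the number of terms.

The idea behind existence is to avoid adding the terms. We start from the strongest term and take successive noncentral Wishart steps, each carrying all the degrees of freedom met so far. These steps are transitions of Bru's Wishart process \cite{Bru}. Composing them is a known simulation device \cite{AA}, and a time-dependent dimension is familiar for squared Bessel processes \cite{Shirakawa}. For nonexistence we tilt the law until the strongest term dominates one row, and then remove that row as in the Bartlett decomposition. This lowers the dimension and the first degree of freedom by one.

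Section \ref{sec:pre} contains the definitions. Applications are in Section \ref{sec:app}, examples in Section \ref{sec:num}, and conclusions in Section \ref{sec:con}. The longer proofs are in the appendices.

\section{Preliminaries}
\label{sec:pre}

Let $\F=\mathbb R$ and $\theta=1/2$, or $\F=\mathbb C$ and $\theta=1$. Let $\HH_m$ be the space of Hermitian $m\times m$ matrices over $\F$, with the positive semidefinite order $\succeq$. Suppose $z_1,\dots,z_p\in\F^m$ are independent with density proportional to $e^{-|z|^2}$. The Wishart matrix $W=\sum_a\Sigma^{1/2}z_az_a^\dagger\Sigma^{1/2}$ then satisfies $\E e^{-\tr TW}=\det(I+\Sigma T)^{-\theta p}$. We call $\Sigma$ the covariance, ignoring a factor $2$ in the real case. A weight can be absorbed into $\Sigma$, and a negative weight makes $\Sigma$ negative semidefinite.

A \emph{term} is a pair $(p_i,\Sigma_i)$ with $p_i>0$ real and $\Sigma_i\succeq0$ or $\Sigma_i\preceq0$. For finitely many terms put
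\begin{equation}
L(T)=\prod_i\det(I+\Sigma_iT)^{-\theta p_i},\qquad T\in\D,
\label{eq:L}
\end{equation}
where $\D\subset\HH_m$ is the set on which every $I+\Sigma_iT$ has positive eigenvalues. This set is open and convex, and it contains $0$. A random matrix $X\in\HH_m$ \emph{realizes} the terms if $\E e^{-\tr TX}=L(T)$ on $\D$. In that case we say that \emph{the sum exists}.

We use the following standard facts \cite{Widder,Curtiss}.
\begin{itemize}
\item[(F1)] A signed measure is determined by its Laplace transform on any nonempty open set of absolute convergence.
\item[(F2)] Let a function be real analytic on an open convex set. If it equals the Laplace transform of a positive measure on a nonempty open subset, it does so on the whole set. (On each line, a finite abscissa of convergence is a singular point.)
\item[(F3)] A finite, positive pointwise limit of Laplace transforms of positive measures on an open convex set is again such a transform.
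\item[(F4)] If $X$ realizes $(p_i,\Sigma_i)$, then $AXA^\dagger$ realizes $(p_i,A\Sigma_iA^\dagger)$ for any rectangular $A$. If all $\Sigma_i\succeq0$, then $X\succeq0$ almost surely, because $L(T)\le1$ for all $T\succeq0$.
\end{itemize}

For $B,\Omega\succeq0$, let $\NW(p,B,\Omega)$ denote the noncentral Wishart law on positive semidefinite matrices, when there is one, with Laplace transform
\begin{equation}
\det(I+BT)^{-\theta p}\exp\big(-\tr[\Omega T(I+BT)^{-1}]\big),\qquad T\succeq0.
\label{eq:nc}
\end{equation}
It is known that in dimension $d$ this law exists whenever $B\succ0$ and $p>d-1$, for every $\Omega\succeq0$ \cite{GMM,Mayerhofer}.

\emph{Lemma 1:} The law $\NW(p,B,\Omega)$ exists if
\begin{center}
(i) $p$ is an integer and $\rank\Omega\le p$, \qquad or \qquad (ii) $p\ge\rank(\Omega+B)-1$.
\end{center}
A sample has its range in $\range(\Omega+B)$, and in case (i) its rank is at most $p$.

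Moreover, let $Y$ realize positive semidefinite terms $(p_i,\Sigma_i)$, let $p\ge\sum p_i$, and suppose that $\Omega=Y$ satisfies (i) or (ii) almost surely. Then a matrix drawn from $\NW(p,B,Y)$ realizes the terms $(p_i,\Sigma_i+B)$ together with $(p-\sum p_i,B)$, the last being omitted if $p=\sum p_i$.

\emph{Proof:} In case (i), write $\Omega=\sum_{a=1}^p\mu_a\mu_a^\dagger$ and take $\sum_a(\mu_a+B^{1/2}z_a)(\mu_a+B^{1/2}z_a)^\dagger$. In case (ii), work on the space $\range(\Omega+B)$ and let $\varepsilon\downarrow0$ in $\NW(p+\varepsilon,B+\varepsilon I,\Omega)$. The law is weakly continuous in $\Omega$, so it can be mixed over $Y$. By \eqref{eq:nc}, the mixture has transform
\[
\det(I+BT)^{-\theta p}\prod_i\det\big(I+\Sigma_iT(I+BT)^{-1}\big)^{-\theta p_i}.
\]
Finally, $I+\Sigma_iT(I+BT)^{-1}=(I+(\Sigma_i+B)T)(I+BT)^{-1}$. \done

\section{Proposed Solution}
\label{sec:sol}

\subsection{Exact criterion for ordered covariance matrices}

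We say that $K$ terms form a \emph{chain} if their covariances are distinct and nonzero, with $\Sigma_1\succeq\dots\succeq\Sigma_K\succeq0$. Put $\Sigma_{K+1}=0$, $P_0=0$, and
\begin{equation}
P_k=p_1+\dots+p_k,\qquad r_{jk}=\rank(\Sigma_j-\Sigma_{k+1}),\qquad 1\le j\le k\le K.
\end{equation}
Our main result is the following.

\emph{Proposition 1:} The sum of a chain exists if and only if, for every $k$ with $P_k\notin\Z$, there is an index $j\le k$ such that
\begin{equation}
P_{j-1}\in\Z\qquad\text{and}\qquad p_j+\dots+p_k>r_{jk}-1.
\label{eq:crit}
\end{equation}
This condition remains necessary when arbitrary negative semidefinite terms are added.

\emph{Proof:} See Appendix \ref{app:A}.

For uncorrelated terms the criterion is simpler, and the weights may have either sign.

\emph{Corollary 1:} Let $\Sigma_i=v_iI_m$ with $v_1>\dots>v_K>0$. The sum exists if and only if
\begin{equation}
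p_1+\dots+p_k\in\G_m\qquad\text{for }k=1,\dots,K.
\label{eq:scalar}
\end{equation}
For distinct nonzero weights of both signs, it exists if and only if \eqref{eq:scalar} holds separately for the positive and for the negative weights, each listed by decreasing modulus.

\emph{Proof:} Every $r_{jk}$ equals $m$, so $j=1$ is the best choice in \eqref{eq:crit}. With both signs, necessity follows by applying Proposition 1 to $X$ and to $-X$. For sufficiency, subtract two independent matrices. \done

Thus, for positive weights, once the strongest terms have accumulated $m-1$ degrees of freedom, the weaker ones are unrestricted. Conversely, no number of weaker terms can repair a partial sum that lies outside $\G_m$.

\subsection{Exact criterion for two covariance matrices}

\emph{Proposition 2:} Let $\Sigma_1,\Sigma_2\succ0$, and let $\Sigma_1-\Sigma_2$ have $r$ positive and $s$ negative eigenvalues. Put $p=p_1+p_2$. The sum exists if and only if
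\begin{equation}
p_1\in\G_r,\qquad p_2\in\G_s,\qquad p\in\G_m,
\label{eq:pair}
\end{equation}
and the following exceptional case does not occur:
\begin{equation}
p_1\notin\Z\qquad\text{and}\qquad p=r+s-1<m-1.
\label{eq:exc}
\end{equation}

\emph{Proof:} By (F4) we may take $\Sigma_2=I$ and $\Sigma_1=\diag(\sigma_1,\dots,\sigma_m)$, where $\sigma_l\ne1$ exactly for $l\le d=r+s$.

Assume that \eqref{eq:pair} holds and \eqref{eq:exc} fails. Put $B=\diag(\min(\sigma_l,1))$. The matrices $\Sigma_1-B$ and $\Sigma_2-B$ have ranks $r$ and $s$, so Lemma 1 gives independent $Y_i\sim\NW(p_i,\Sigma_i-B,0)$. Put $Y=Y_1+Y_2$. A draw from $\NW(p,B,Y)$ realizes the sum, provided that Lemma 1 applies. If $p\ge m-1$, then (ii) holds. Otherwise $p$ is an integer, and we check (i). If $p_1\in\Z$, then $\rank Y\le p_1+p_2$. If $p_1\notin\Z$, then also $p_2\notin\Z$, so $p>d-2$. Since $p\ne d-1$, we get $p\ge d\ge\rank Y$.

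Conversely, let $X$ realize the sum. Its principal submatrix on the $r$ coordinates with $\sigma_l>1$ realizes a chain, so Proposition 1 with $k=1$ gives $p_1\in\G_r$. Likewise $p_2\in\G_s$. As $\tau\to\infty$, the function $\tau^{m\theta p}L(\tau(I+T))$ tends to a positive multiple of $\det(I+T)^{-\theta p}$. Hence $p\in\G_m$, by (F3) and Corollary 1.

To exclude \eqref{eq:exc} we use expected minors, as was done for a single noncentral matrix in \cite{GMM}. Write $x^{\underline k}=x(x-1)\cdots(x-k+1)$, and let $e_k$ be the elementary symmetric polynomials. The leading $\ell\times\ell$ block of $X$ satisfies
\begin{equation}
\E\det X_{[\ell]}=\theta^\ell\sum_{k=0}^\ell e_k(\sigma_1-1,\dots,\sigma_\ell-1)\,p_1^{\underline k}\,(p-k)^{\underline{\ell-k}}.
\label{eq:minor}
\end{equation}
Indeed, the left side is a fixed combination of derivatives of $L$ at $0$, and hence a polynomial in $p_1,p_2$. It therefore suffices to treat integers. In that case the Cauchy--Binet formula and independence of the Gaussian entries give
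\[
\E\det X_{[\ell]}=\theta^\ell\sum_\pi\prod_{l=1}^\ell\big(1+(\sigma_l-1)\mathbf 1_{\{\pi(l)\le p_1\}}\big),
\]
where $\pi$ runs over the injections of $\{1,\dots,\ell\}$ into $\{1,\dots,p\}$. Expanding the product gives \eqref{eq:minor}.

Under \eqref{eq:exc} we have $p=d-1$ and $d+1\le m$. For $\ell=d$ and $\ell=d+1$, only $k=d$ contributes to \eqref{eq:minor}. Hence
\begin{equation}
\E\det X_{[d]}=\theta^d\gamma,\qquad \E\det X_{[d+1]}=-\theta^{d+1}\gamma,\qquad \gamma=p_1^{\underline d}\prod_{l\le d}(\sigma_l-1)\ne0.
\label{eq:opp}
\end{equation}
One of these expectations is negative, which contradicts $X\succeq0$. \done

\subsection{Sufficient conditions with one dominant term}

\emph{Proposition 3:} Let $m\ge2$, $\Sigma_1\succ0$, and $0\preceq\Sigma_i\preceq\Sigma_1$ for $i=2,\dots,K$. No order among $\Sigma_2,\dots,\Sigma_K$ is assumed. Let $n=m+\theta m(m-1)$ be the real dimension of $\HH_m$. The sum exists in each of the following cases:
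\begin{itemize}
\item[(a)] $p_1\ge m-1$, and $p_i\in\G_{m-1}$ for all $i\ge2$;
\item[(b)] $\theta p_1\ge2n^2$, and $p_2,\dots,p_K>0$ are arbitrary.
\end{itemize}

\emph{Proof:} See Appendix \ref{app:B}.

By Corollary 1, no threshold for $p_1$ below $m-1$ can replace the one in (b). For $m=2$, part (a) puts no restriction on $p_2,\dots,p_K$, so the best threshold is exactly $1$.

\section{Application}
\label{sec:app}

\subsection{Moment matching without rounding}

The matrix $\overline W$ of \cite{KPFD} has terms $(p_i,v_iI_m)$, with $v_i$ proportional to $a_i/p_i$. After merging equal weights, let $v_1>\dots>v_K>0$. For $N<K$, the $N$-point Gauss quadrature rule of the measure $\sum_ip_iv_i\delta_{v_i}$ has nodes $u_1>\dots>u_N$ in $(v_K,v_1)$. Write its weights, which are positive, as $q_ju_j$. Then
\begin{equation}
\sum_{j=1}^Nq_ju_j^\ell=\sum_{i=1}^Kp_iv_i^\ell,\qquad \ell=1,\dots,2N.
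\label{eq:gauss}
\end{equation}
For $N=1$, $q_1$ is the number that is rounded in \cite{KPFD}. Systems of the form \eqref{eq:gauss} with larger $N$ appear in \cite{Nguyen}. Some $q_j$ can fall outside $\G_m$, as Section \ref{sec:num} shows.

\emph{Corollary 2:} Suppose $p_1\ge m-1$, as is always the case in the channel model of \cite{KPFD}. Then the sum with terms $(q_j,u_jI_m)$ exists for every $N<K$. The joint moments of its entries agree with those of $\overline W$ up to order $2N$.

\emph{Proof:} We use the Chebyshev--Markov--Stieltjes argument. The polynomial
\[
R(x)=\frac{x}{u_1}\prod_{j=2}^N\Big(\frac{x-u_j}{u_1-u_j}\Big)^2
\]
has degree $2N-1$ and vanishes at $0$. It is nonnegative for $x\ge0$ and at least $1$ for $x\ge u_1$. By \eqref{eq:gauss}, $q_1=\sum_ip_iR(v_i)\ge p_1\ge m-1$, so Corollary 1 applies. The moments agree because, near $0$,
\[
\log L(T)=\theta\sum_{\ell\ge1}\frac{(-1)^\ell}{\ell}\Big(\sum_ip_iv_i^\ell\Big)\tr T^\ell .
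\]
\done

\subsection{Total positivity of gamma convolutions}

A function $f$ is a P\'olya frequency function of order $m$ if $\det[f(x_a-y_b)]_{a,b\le\ell}\ge0$ for all $\ell\le m$, $x_1<\dots<x_\ell$ and $y_1<\dots<y_\ell$. The order of a single gamma density is classical \cite{Karlin}.

\emph{Corollary 3:} Let $f$ be the density of a sum of independent gamma variables with shapes $p_i>0$ and scales $v_1>\dots>v_K>0$, with $f=0$ on $(-\infty,0]$. Then $f$ is a P\'olya frequency function of order $m$ if and only if \eqref{eq:scalar} holds. Its exact order is therefore $\lceil P_k\rceil$, where $P_k$ is the first partial sum that is not an integer, and is infinite if there is no such sum.

\emph{Proof:} The link with invariant matrices is known for smooth $f$ \cite[Theorem 2.9]{FKK}, and we repeat the argument without smoothness. Take $\F=\mathbb C$ and $y_1<\dots<y_\ell$. Let $\mu_y$ be the unitarily invariant signed measure on $\HH_\ell$ with eigenvalue density
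\[
g_y(x)=\frac{\Delta(x)}{\ell!\,\Delta(y)}\det[f(x_a-y_b)],
\]
where $\Delta$ is the Vandermonde determinant. Let $U$ be Haar unitary and let $T$ have eigenvalues $t_b$. The Harish-Chandra--Itzykson--Zuber formula states that
\[
h(x,T):=\E e^{-\tr TU\diag(x)U^\dagger}=c_\ell\,\frac{\det[e^{-x_at_b}]}{\Delta(x)\Delta(t)}
\]
for a constant $c_\ell$. By Andr\'eief's identity, $\mu_y$ has Laplace transform $L(T)h(y,T)$ near $T=0$.

If \eqref{eq:scalar} holds, the sum is realized by some $X$ in each dimension $\ell\le m$. By (F1), $\mu_y$ is the law of $X+U\diag(y)U^\dagger$ with independent summands, so $g_y\ge0$ almost everywhere. Since $f$ is continuous away from $0$ and left continuous at $0$, all the required determinants are nonnegative. Conversely, if $g_y\ge0$ for $\ell=m$ and all $y$, let $y\to0$ and apply (F3) and Corollary 1. \done

\subsection{Sign of the confluent hypergeometric function}

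The density in \cite{Kumar} involves ${}_1F_1$ of a matrix argument. Euler's integral shows that ${}_1F_1(a;c;Z)$ is positive when $a$ and $c-a$ both exceed $\theta(m-1)$. Proposition 2 gives an exact criterion.

\emph{Corollary 4:} Let $0<a<c$, $c>\theta(m-1)$ and $r+s\le m$. Then ${}_1F_1(a;c;Z)\ge0$ for all $Z\in\HH_m$ with $r$ positive and $s$ negative eigenvalues if and only if $a/\theta\in\G_r$ and $(c-a)/\theta\in\G_s$.

\emph{Proof:} Fix $A\prec I$ with that inertia, and let $n=\dim\HH_m$. On $X\succ0$ consider the function
\[
e^{-\tr X}(\det X)^{c-n/m}\,{}_1F_1(a;c;X^{1/2}AX^{1/2}).
\]
For large $T$, its Laplace transform converges absolutely and is a positive multiple of $\det(I-A+T)^{-a}\det(I+T)^{-(c-a)}$ \cite{James,FK}. By (F1) and (F2), the function is nonnegative exactly when the sum with terms $(a/\theta,(I-A)^{-1})$ and $((c-a)/\theta,I)$ exists. The difference of these covariances has the inertia of $A$, and \eqref{eq:exc} cannot occur. Finally, $X^{1/2}AX^{1/2}$ takes every spectrum with that inertia. \done

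\section{Numerical Results}
\label{sec:num}

Table \ref{tab} illustrates the criteria for $m=4$. The entries follow from the propositions, and no simulation is involved.

\begin{table}[h]
\caption{Existence of the Sum for $m=4$}
\label{tab}
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Case & Covariances & Degrees of freedom & Terms that exist alone & Sum exists\\
\hline
I & $3I,\ 2I,\ I$ & $1,\ 5/2,\ 1/4$ & first & yes\\
II & $3I,\ 2I,\ I$ & $1,\ 1/2,\ 100$ & first and third & no\\
III & $\diag(2,2,1,1),\ I$ & $3/2,\ 1/2$ & none & yes\\
IV & $\diag(2,1/2,1,1),\ I$ & $1/2,\ 3/2$ & none & yes\\
V & $\diag(2,1/2,1,1),\ I$ & $1/2,\ 1/2$ & none & no\\
\hline
\end{tabular}
\end{table}

Case II fails at $P_2=3/2$, despite its large total. Case V satisfies \eqref{eq:pair} but is exceptional: by \eqref{eq:opp}, its leading $3\times3$ minor would have mean $-\theta^3/8$.

Next, consider four users with $m=4$, $v=(9,8,4,3)$ and $p=(4,4,8,12)$, and take $N=3$ in \eqref{eq:gauss}. The measure $\sum_ip_iv_i\delta_{v_i}$ is symmetric about $6$, and its central moments of orders $0$, $2$ and $4$ are $136$, $904$ and $6856$. Hence $u_2=6$ and
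\[
q_2=\frac16\Big(136-\frac{904^2}{6856}\Big)=\frac{2400}{857}\approx2.80\notin\G_4 .
\]
The middle term of this fit is not a random matrix. By Corollary 2 the whole fit is one, and it reproduces all moments up to order six.

\section{Conclusions}
\label{sec:con}

We have extended Gindikin's theorem to sums of real or complex Wishart matrices with totally ordered covariances, and to sums of two terms with positive definite covariances. In both cases the answer depends only on the degrees of freedom and on the ranks or inertia of differences of covariances. For the weighted sums of multiuser MIMO theory, moment matching by Gauss quadrature needs no rounding to define a random matrix.

Two questions remain open. We have no exact criterion for three or more unordered covariances. We also do not know whether $p_1\ge m-1$ suffices in Proposition 3(b) when $m\ge3$.

\appendices

\section{Proof of Proposition 1}
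\label{app:A}

\subsection{Sufficiency}

Put $B_k=\Sigma_k-\Sigma_{k+1}$ and $X_0=0$. Given the past, draw
\begin{equation}
X_k\sim\NW(P_k,B_k,X_{k-1}),\qquad k=1,\dots,K.
\end{equation}
We show by induction that Lemma 1 allows each step and that $\rank X_k\le\lceil P_k\rceil$.

If $P_k\in\Z$, then $\rank X_{k-1}\le\lceil P_{k-1}\rceil\le P_k$, and case (i) gives both claims. Otherwise take $j$ from \eqref{eq:crit}. By the statement on ranges in Lemma 1, the range of $X_{k-1}+B_k$ lies in that of $X_{j-1}+B_j+\dots+B_k$. Therefore
\[
\rank(X_{k-1}+B_k)\le P_{j-1}+r_{jk}<P_k+1 .
\]
Case (ii) applies. The rank of $X_k$ is an integer below $P_k+1$, so it is at most $\lceil P_k\rceil$.

By the second part of Lemma 1, $X_k$ realizes the terms $(p_i,\Sigma_i-\Sigma_{k+1})$, $i\le k$. Thus $X_K$ realizes the chain.

\subsection{Removing one dimension}

Let $e$ be a unit vector, which we take as the first basis vector. For $C\succeq0$ with $c_{11}=e^\dagger Ce>0$, write $C/e=C_{22}-c_{21}c_{12}/c_{11}$ for the Schur complement. As a quadratic form on $\F^m/\F e$, it is
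\[
z\mapsto\min_{t\in\F}\,(z+te)^\dagger C(z+te).
\]
Hence $C/e$ is monotone in $C$ and has rank equal to $\rank C-1$.

\emph{Lemma 2:} Let $m\ge2$. Suppose that a sum exists, that $\Sigma_1=I$, and that the matrices $C_i=I-\Sigma_i$ satisfy $C_i\succeq0$ and $e^\dagger C_ie>0$ for $i\ge2$. Put $\Sigma_1'=I_{m-1}$ and $\Sigma_i'=I_{m-1}-C_i/e$ for $i\ge2$, and let
\[
q=\sum_{i:\ \Sigma'_i=I}p_i-1 .
\]
Then $q\ge0$. Moreover, in dimension $m-1$, the sum of $(q,I)$ and of the terms $(p_i,\Sigma_i')$ with $\Sigma_i'\ne I$ exists. The first term is omitted if $q=0$.

\emph{Proof:} By monotonicity, $\Sigma_i'\preceq I$, and $\Sigma_i'$ is semidefinite with the same sign as $\Sigma_i$. Block elimination gives
\[
\det\big(I+\Sigma_i\diag(-1,T')\big)=(e^\dagger C_ie)\det(I+\Sigma_i'T'),\qquad i\ge2.
\]
Write
\[
U=\begin{bmatrix}u&b^\dagger\\ b&U'\end{bmatrix},\qquad X=\begin{bmatrix}x&y^\dagger\\ y&X'\end{bmatrix},\qquad D_\varepsilon=\diag(\varepsilon,I_{m-1}),\quad 0<\varepsilon<1.
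\]
If $0\prec U\prec I$, then $D_\varepsilon UD_\varepsilon-I\in\D$. So $\varepsilon^{2\theta p_1}L(D_\varepsilon UD_\varepsilon-I)$, as a function of $U$, is the Laplace transform of a positive measure. As $\varepsilon\downarrow0$ it tends to a positive multiple of
\begin{equation}
(\det U)^{-\theta p_1}H(U'),\qquad H(U')=\prod_{i\ge2}\det\big(I+\Sigma_i'(U'-I)\big)^{-\theta p_i}.
\label{eq:lim}
\end{equation}
By (F3) and (F2), \eqref{eq:lim} is the transform of a positive measure $\mu$ on the set $\{U\succ0,\ U'\prec I\}$.

We have $\det U=(u-b^\dagger U'^{-1}b)\det U'$. A Gaussian integral in $y$, followed by a gamma integral in $x$, therefore gives
\[
(\det U)^{-\theta p_1}=(\det U')^{-\theta(p_1-1)}\int e^{-ux-2\operatorname{Re}b^\dagger y-y^\dagger U'y/x}\,\kappa(dx,dy),
\]
where
\[
\kappa(dx,dy)=\frac{x^{\theta p_1-1}\mathbf 1_{\{x>0\}}}{\Gamma(\theta p_1)(\pi x)^{\theta(m-1)}}\,dx\,dy .
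\]
Fix $U'$ and apply (F1) in the variables $(u,b)$. The image of $e^{-\tr U'X'}\mu(dX)$ under $X\mapsto(x,y)$ must equal
\[
(\det U')^{-\theta(p_1-1)}H(U')\,e^{-y^\dagger U'y/x}\,\kappa(dx,dy).
\]
Integrate $e^{y^\dagger U'y/x}$ against both measures over $S=\{1\le x\le2,\ |y|\le1\}$. This gives
\[
\int\mathbf 1_S(x,y)\,e^{-\tr U'(X'-yy^\dagger/x)}\,\mu(dX)=\kappa(S)\,(\det U')^{-\theta(p_1-1)}H(U').
\]
The left side is the Laplace transform, in $U'$, of a positive measure. Put $U'=I+T'$ and use (F2). It follows that
\[
L'(T')=\det(I+T')^{-\theta q}\prod_{i:\ \Sigma_i'\ne I}\det(I+\Sigma_i'T')^{-\theta p_i}
\]
is the transform of a positive measure on its whole domain. The measure has mass $L'(0)=1$.

Choose a unit vector $w$ with $w^\dagger\Sigma_i'w<1$ whenever $\Sigma_i'\ne I$. If $q<0$, then $L'(-tww^\dagger)\to0$ as $t\uparrow1$, which contradicts Fatou's lemma. Hence $q\ge0$. \done

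\emph{Lemma 3:} Let $0\preceq A\preceq B$ with $A\ne0$. For $e$ outside a finite union of proper subspaces, $\rank(B/e-A/e)$ equals $\rank(B-A)$ or $\rank B-1$.

\emph{Proof:} Take $e\notin\ker A$ and put $E=B-A$. Represent each class of $\F^m/\F e$ by the vector $z$ with $e^\dagger Bz=0$. At such a vector, the form $B/e-A/e$ has the value
\[
z^\dagger Ez+\frac{|e^\dagger Az|^2}{e^\dagger Ae}.
\]
Its kernel is thus identified with $\{z\in\ker E:\ e^\dagger Az=0\}$. If $A$ does not vanish on $\ker E$, choose $e$ not orthogonal to $A(\ker E)$. The kernel then has dimension $m-\rank E-1$, so the rank is $\rank E$. If $A$ vanishes on $\ker E$, then $\ker E=\ker B$, and the rank is $\rank B-1$. \done

\subsection{Necessity}

We use induction on $m$, allowing additional negative semidefinite terms. By (F4), we may compress to the range of $\Sigma_1$ and assume $\Sigma_1=I$. This does not change the $r_{jk}$. Fix $k$ with $P_k\notin\Z$. If $r_{1k}=1$, then $j=1$ satisfies \eqref{eq:crit}, and this covers $m=1$. So assume $r_{1k}\ge2$.

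Put $C_i=I-\Sigma_i$ for $i\le K+1$. These matrices increase with $i$, and $\rank C_{i+1}=r_{1i}$. Let $l$ be the last index with $\rank C_l\le1$, so that $1\le l\le k$. Choose $e\notin\ker C_2$ such that Lemma 3 applies to every pair $C_j\preceq C_{i+1}$ with $2\le j\le i\le K$.

Now apply Lemma 2. The negative terms remain negative semidefinite, and $\Sigma_i'=I$ exactly for $i\le l$. Therefore $P_l\ge1$. The positive terms of the reduced sum are
\begin{equation}
(P_l-1,I),\ (p_{l+1},\Sigma'_{l+1}),\ \dots,\ (p_K,\Sigma'_K),
\label{eq:red}
\end{equation}
with the first omitted if $P_l=1$. Keep the labels $l,\dots,K$ for these terms, and note that $\Sigma'_{K+1}=0$. Their partial sums are $P_i-1$, and their ranks satisfy
\[
r'_{li}=r_{1i}-1,\qquad r'_{ji}\in\{r_{ji},\ r_{1i}-1\}\quad(l<j\le i).
\]
All these ranks are positive, so \eqref{eq:red} is a chain. Since $P_k-1\notin\Z$, the induction hypothesis provides an index $j$ with $l\le j\le k$.

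If $j=l$, then $P_k-1>r_{1k}-2$, so the index $1$ satisfies \eqref{eq:crit} for the original chain.

If $j>l$, then $P_{j-1}\in\Z$ and $P_k-P_{j-1}>r'_{jk}-1$. When $r'_{jk}=r_{jk}$, this is \eqref{eq:crit}. Otherwise $r'_{jk}=r_{1k}-1$. Since $P_{j-1}\ge P_l\ge1$, we then get $P_k>r_{1k}-1$, and the index $1$ works again. \done

\section{Proof of Proposition 3}
\label{app:B}

By (F4), assume $\Sigma_1=I$.

\subsection{Part (a)}

Let $t_i$ be the least eigenvalue of $\Sigma_i$. Order the terms so that $1=t_1\ge\dots\ge t_K$, and put $t_{K+1}=0$. Each $\Sigma_k-t_kI$ has rank at most $m-1$, so Lemma 1 gives independent $Y_k\sim\NW(p_k,\Sigma_k-t_kI,0)$, with $Y_1=0$. Put $X_0=0$ and draw
\[
X_k\sim\NW\big(p_1+\dots+p_k,\ (t_k-t_{k+1})I,\ X_{k-1}+Y_k\big).
\]
Each step is allowed because $p_1\ge m-1$. By induction, $X_k$ realizes $(p_i,\Sigma_i-t_{k+1}I)$, $i\le k$. So $X_K$ realizes the sum.

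\subsection{Part (b)}

We invert the transform at its saddle point, following the classical method of Daniels \cite{Daniels}, with bounds that are uniform in the weaker terms. Put $\alpha_i=\theta p_i$ and $\alpha=\alpha_1$. Here $\D=\{T\succ-I\}$.

For $T\in\D$, let $G_i=(I+\Sigma_iT)^{-1}\Sigma_i$. For invertible $\Sigma_i$ this is $(\Sigma_i^{-1}+T)^{-1}$, so by continuity $0\preceq G_i\preceq G_1$ in general. For $\Xi\in\HH_m$, put
\[
\Lambda_i=G_i^{1/2}\Xi G_i^{1/2},\qquad Q(\Xi)=\sum_i\alpha_i\tr\Lambda_i^2 .
\]
The quadratic form $Q$ is positive definite. Since $G_i^{1/2}G_1^{-1/2}$ is a contraction,
\begin{equation}
\|\Lambda_i\|^2\le\|\Lambda_1\|^2\le Q/\alpha.
\label{eq:op}
\end{equation}
The function $L$ extends holomorphically to the tube over $\D$, where
\[
L(T+\ii\Xi)=L(T)\exp\Big(-\sum_i\alpha_i\tr\log(I+\ii\Lambda_i)\Big).
\]
Let $M=|L(T+\ii\Xi)|/L(T)$. For $x>0$, the ratio $\log(1+x)/x$ is decreasing and at most $1$. With \eqref{eq:op}, this gives
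\begin{equation}
e^{-Q/2}\le M\le(1+Q/\alpha)^{-\alpha/2}.
\label{eq:M}
\end{equation}

Since $\alpha>n$, the upper bound is integrable, locally uniformly in $T$. By Cauchy's theorem and Fourier inversion,
\[
\rho(X)=(2\pi)^{-n}\int_{\HH_m}e^{\tr X(T+\ii\Xi)}L(T+\ii\Xi)\,d\Xi
\]
is real and continuous, does not depend on $T\in\D$, and has Laplace transform $L$. It remains to show that $\rho\ge0$.

If $X\not\succeq0$, choose $A\succ0$ with $\tr AX<0$ and take $T=\tau A$. Using \eqref{eq:M} and $Q/\alpha\ge\tr\Lambda_1^2$, we get $\rho(X)=O(\tau^ne^{\tau\tr AX})$ as $\tau\to\infty$. Hence $\rho(X)=0$.

Let $X\succ0$. The function $\tr XT+\log L(T)$ tends to $+\infty$ at the boundary of $\D$ and at infinity. Take $T$ at its minimum, where $X=\sum_i\alpha_iG_i$. Then $\rho(X)$ is a positive multiple of $\int M\cos\varphi\,d\Xi$, with
\[
\varphi(\Xi)=\sum_i\alpha_i\tr(\Lambda_i-\arctan\Lambda_i).
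\]
The derivative of $\varphi$ in a direction $H$ is
\[
\sum_i\alpha_i\tr\big[\Lambda_i^2(I+\Lambda_i^2)^{-1}G_i^{1/2}HG_i^{1/2}\big].
\]
By the Cauchy--Schwarz inequality and \eqref{eq:op}, its square is at most $Q(H)\sum_i\alpha_i\tr\Lambda_i^4\le Q(H)\,Q(\Xi)^2/\alpha$.

Choose linear coordinates $z\in\mathbb R^n$ in which $Q=|z|^2$. Then $\varphi$ is odd and $|\nabla\varphi|^2\le|z|^4/\alpha$. For standard Gaussian $z$, the Poincar\'e inequality $\operatorname{var}\varphi\le\E|\nabla\varphi|^2$ gives $\E\varphi^2\le n(n+2)/\alpha$. By \eqref{eq:M},
\[
M\cos\varphi=M(1+\cos\varphi)-M\ge e^{-Q/2}\Big(2-\frac{\varphi^2}{2}\Big)-(1+Q/\alpha)^{-\alpha/2}.
\]
Integrating, we obtain
\begin{equation}
(2\pi)^{-n/2}\int M\cos\varphi\,dz\ \ge\ 2-\frac{n(n+2)}{2\alpha}-J,\qquad J=\Big(\frac\alpha2\Big)^{n/2}\frac{\Gamma((\alpha-n)/2)}{\Gamma(\alpha/2)}.
\label{eq:fin}
\end{equation}
The digamma function satisfies $\psi(x)\ge\log x-1/x$, so
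\[
\log J=\int_0^{n/2}\Big[\log\frac\alpha2-\psi\Big(\frac\alpha2-u\Big)\Big]du\le\int_0^{n/2}\frac{u+1}{\alpha/2-u}\,du\le\frac{n(n+4)}{4(\alpha-n)}.
\]
Since $n\ge3$ and $\alpha\ge2n^2$, we have $J\le e^{7/20}<3/2$ and $n(n+2)/(2\alpha)\le5/12$. The right side of \eqref{eq:fin} therefore exceeds $1/12$. Thus $\rho>0$ on the positive definite matrices, and $\rho\ge0$ everywhere by continuity. \done

\begin{thebibliography}{99}

\bibitem{Telatar} E. Telatar, ``Capacity of multi-antenna Gaussian channels,'' \emph{Eur. Trans. Telecommun.}, vol. 10, pp. 585--595, 1999.

\bibitem{Gindikin} S. G. Gindikin, ``Invariant generalized functions in homogeneous domains,'' \emph{Funct. Anal. Appl.}, vol. 9, pp. 50--52, 1975.

\bibitem{FK} J. Faraut and A. Kor\'anyi, \emph{Analysis on Symmetric Cones}. Oxford University Press, 1994.

\bibitem{Shanbhag} D. N. Shanbhag, ``The Davidson--Kendall problem and related results on the structure of the Wishart distribution,'' \emph{Austral. J. Statist.}, vol. 30A, pp. 272--280, 1988.

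\bibitem{PR} S. D. Peddada and D. St. P. Richards, ``Proof of a conjecture of M. L. Eaton on the characteristic function of the Wishart distribution,'' \emph{Ann. Probab.}, vol. 19, pp. 868--874, 1991.

\bibitem{GMM} P. Graczyk, J. Ma\l ecki, and E. Mayerhofer, ``A characterization of Wishart processes and Wishart distributions,'' arXiv:1607.00206.

\bibitem{LM} G. Letac and H. Massam, ``Existence and non-existence of the non-central Wishart distributions,'' arXiv:1108.2849.

\bibitem{Mayerhofer} E. Mayerhofer, ``On Wishart and non-central Wishart distributions on symmetric cones,'' arXiv:1709.08045.

\bibitem{GI} P. Graczyk and H. Ishi, ``Riesz measures and Wishart laws associated to quadratic maps,'' arXiv:1107.0147.

\bibitem{KPFD} S. Kumar, G. F. Pivaro, G. Fraidenraich, and C. F. Dias, ``On the exact and approximate eigenvalue distribution for sum of Wishart matrices,'' arXiv:1504.00222.

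\bibitem{TG} W. Y. Tan and R. P. Gupta, ``On approximating a linear combination of central Wishart matrices with positive coefficients,'' \emph{Commun. Statist. Theory Methods}, vol. 12, pp. 2589--2600, 1983.

\bibitem{Stein} G. Bailly, R. E. Gaunt, F. Ouimet, D. Richards, and R. von Sachs, ``Stein's method for the Wishart distribution,'' arXiv:2606.04859.

\bibitem{Nguyen} T. L. Nguyen, Z. J. Haas, C. Abou-Rjeily, and G. Kaddoum, ``New approximations of non-separable MIMO channels by separable channels for accurate ergodic capacity analysis,'' arXiv:2608.15427.

\bibitem{Kumar} S. Kumar, ``Eigenvalue statistics for the sum of two complex Wishart matrices,'' arXiv:1406.6638.

\bibitem{FKK} Y.-P. F\"orster, M. Kieburg, and H. K\"osters, ``Polynomial ensembles and P\'olya frequency functions,'' arXiv:1710.08794.

\bibitem{Bru} M.-F. Bru, ``Wishart processes,'' \emph{J. Theoret. Probab.}, vol. 4, pp. 725--751, 1991.

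\bibitem{AA} A. Ahdida and A. Alfonsi, ``Exact and high-order discretization schemes for Wishart processes and their affine extensions,'' \emph{Ann. Appl. Probab.}, vol. 23, pp. 1025--1073, 2013.

\bibitem{Shirakawa} H. Shirakawa, ``Squared Bessel processes and their applications to the square root interest rate model,'' \emph{Asia-Pacific Financial Markets}, vol. 9, pp. 169--190, 2002.

\bibitem{Widder} D. V. Widder, \emph{The Laplace Transform}. Princeton University Press, 1941.

\bibitem{Curtiss} J. H. Curtiss, ``A note on the theory of moment generating functions,'' \emph{Ann. Math. Statist.}, vol. 13, pp. 430--433, 1942.

\bibitem{Karlin} S. Karlin, \emph{Total Positivity}, vol. I. Stanford University Press, 1968.

\bibitem{James} A. T. James, ``Distributions of matrix variates and latent roots derived from normal samples,'' \emph{Ann. Math. Statist.}, vol. 35, pp. 475--501, 1964.

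\bibitem{Daniels} H. E. Daniels, ``Saddlepoint approximations in statistics,'' \emph{Ann. Math. Statist.}, vol. 25, pp. 631--650, 1954.

\end{thebibliography}

\end{document}
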